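# The V_γ Dimension for Regression with an Arbitrary Reproducing Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to absolute constants, the V_γ dimension for regression in a ball of radius A in the Reproducing Kernel Hilbert Space (RKHS) of any bounded kernel. For the L₁ and ε-insensitive loss functions it lies between 𝒩/2 − 1 and 9𝒩, where 𝒩 is the largest effective dimension of a normalized kernel matrix at regularization γ²/A². Matching upper and lower bounds are also proved for all L_p loss functions, and for functions with a free bias. For Lipschitz loss functions with m monotone pieces, the largest V_γ dimension is shown to have the order of a truncated log-determinant, uniformly in m.

## 1 Introduction

In this paper we compute the V_γ dimension of kernel regression machines from the eigenvalues of their kernel matrices. Evgeniou and Pontil [7] proved the upper bound O(min(D, (R²+1)(A²+1)/γ²)), where D is the dimensionality of the RKHS, R is the radius of the data in feature space, and A bounds the norm of the functions. We replace it by upper and lower bounds that agree, up to absolute constants, for each individual kernel and domain. No assumption is made on smoothness, eigenfunctions or eigenvalue decay. We first treat losses that increase with |y − f(x)|, and then general Lipschitz losses. We also reduce the factor 4 that [7] pays for a bias to an optimal 1 + o(1).

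The V_γ dimension governs distribution-free uniform convergence [1], so it measures the capacity of machines such as Regularization Networks and Support Vector Machines. Our results carry out two extensions suggested in the conclusion of [7]: using all the eigenvalues of the kernel matrix, and allowing general losses.

Earlier work deals mostly with the fat-shattering dimension of the functions themselves. The worst case over kernels is R²A²/γ², and Rademacher averages [4] transfer this bound to 1-Lipschitz losses. Relations with eigenvalues were studied by Mendelson [15] and by Mendelson and Schechtman [16]. The closest result is that of Sabato, Srebro and Tishby [19]. For A = 1 they prove the upper bound (3/2)(k + 1 + B²/γ²) when the data lie within distance B of a k-dimensional subspace. Their matching lower bounds require independent sub-Gaussian coordinates. For smooth radial kernels on bounded domains in ℝ^d, Belkin [5] improved [7] to O(log^d(A/γ)). For the Gaussian kernel we find the exact asymptotics of the fat-shattering dimension, which is of smaller order.

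For general classes, Rudelson and Vershynin [18] relate the fat-shattering dimension to entropy under a regularity condition, and [2] compares loss classes with hypothesis classes. The effective dimension [20] has recently been computed for several families of kernels [10] and used in general lower bounds for kernel bandits [12]. Our lower bounds in section 3 rest on restricted invertibility [6], in the form developed by Marcus, Spielman and Srivastava [13, 14].

Section 2 gives the definitions. Section 3 proves the main theorem and evaluates it for some common kernels. Section 4 treats general loss functions and the sharp constant with a bias. Section 5 lists some remaining questions. The lemmas are proved in the Appendix.

## 2 Background and Motivation

Let X be a nonempty set and Y = [−1, 1]. Let K be a positive semidefinite kernel on X with K(x,x) ≤ R². We write Φ(x) = K(x,·), so that f(x) = ⟨f, Φ(x)⟩ in the RKHS. The hypothesis spaces are

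$$\mathcal H_A=\{f:\|f\|_K\le A\},\qquad \mathcal H_A^b=\{f+b: f\in\mathcal H_A,\ b\in\mathbb R\}.$$

Throughout, A and γ are positive.

**Definition 2.1** *The dimension $V_\gamma(L,\mathcal F)$ of a loss L in a space $\mathcal F$ is the largest N for which there are points $(x_i,y_i)\in X\times Y$, i ≤ N, and a level s with the following property. For every $\sigma\in\{-1,1\}^N$ some $f_\sigma\in\mathcal F$ satisfies*

$$\sigma_i\big(L(y_i,f_\sigma(x_i))-s\big)\ge\gamma\quad\text{for all } i.$$

**Definition 2.2** *Points $x_1,\dots,x_n$ are δ-shattered by $\mathcal F$ at $\theta\in\mathbb R^n$ if for every $\sigma\in\{-1,1\}^n$ some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-\theta_i)\ge\delta$ for all i. For $\mathcal F=\mathcal H_A$, the largest such n is denoted by $\mathrm{fat}_\delta$.*

A *sample* is a finite sequence $x_1,\dots,x_N$, with repetitions allowed. Its kernel matrix is $G_{ij}=K(x_i,x_j)$, and $\lambda_1\ge\dots\ge\lambda_N$ denote the eigenvalues of **G/N**. The vectors of values of $\mathcal H_A$ on the sample form the ellipsoid

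$$\mathcal E=\{G^{1/2}w:\|w\|\le A\}.\tag{1}$$

If G is invertible, the least squared norm of a function with values z is $z^TG^{-1}z$.

**Definition 2.3** *The maximal effective dimension of Z ⊂ X at t > 0 is*

$$\mathcal N_Z(t)=\sup_{\text{samples in }Z}\ \sum_j\frac{\lambda_j}{\lambda_j+t}.$$

*We write $\mathcal N=\mathcal N_X$. Empty suprema are zero.*

Clearly $\mathcal N(t)\le\min(D,R^2/t)$. More generally, suppose that K is the sum of a kernel of rank at most n and a kernel with diagonal at most η. Weyl's inequality gives $\sum_{j>n}\lambda_j\le\eta$. Hence, as in [10],

$$\mathcal N(t)\le n+\eta/t.\tag{2}$$

We use the following result from the method of interlacing polynomials.

**Theorem 2.1** *(Marcus, Spielman and Srivastava [13, 14]) Let $r_1,\dots,r_k$ be independent, finitely supported random vectors in $\mathbb R^M$, with M ≥ k. The polynomial $\mathbb E\det(xI-\sum_i r_ir_i^T)$ has only real roots. With positive probability, the k-th largest eigenvalue of $\sum_i r_ir_i^T$ is at least the k-th largest root of this polynomial.*

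### 2.1 Why not use the radius and the dimensionality

On $X=[0,1]^d$, both the Gaussian kernel and the kernel $\mathbf 1[x=x']$ have R = 1 and D = ∞. A bound in terms of R and D cannot distinguish them. Yet for the L₁ loss the second has V_γ dimension of order A²/γ², while for the first the order turns out to be $(\ln(A/\gamma)/\ln\ln(A/\gamma))^d$.

The refined bounds in section 4 of [7] assume that the largest eigenvalue of G is bounded independently of N. This fails for every nonzero continuous kernel on a cube, because N points close to x give an eigenvalue close to NK(x,x). We assume only a bound on the diagonal.

## 3 Matching bounds on the V_γ dimension

In this section L(y,z) = ℓ(|y − z|), where ℓ is continuous and nondecreasing on [0,∞). This covers $L_p$, with $\ell(z)=z^p$, and $L_\epsilon$, with ℓ(z) = max(z − ε, 0). Call a pair (r,δ) *admissible* if

$$0<\delta\le r,\qquad \ell(r+\delta)-\ell(r-\delta)\ge2\gamma .$$

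The points at which some label in Y gives a function $f_0$ an error of size exactly r form the set

$$X(f_0,r)=\{x:\ \big|\,|f_0(x)|-r\,\big|\le1\}.$$

Taking suprema over admissible pairs and over $\|f_0\|_K<A$, define

$$\Delta=\sup\ \mathcal N_{X(f_0,r)}\Big(\frac{\delta^2}{A^2-\|f_0\|_K^2}\Big),\qquad \Delta^b=\sup\ \mathcal N\Big(\frac{\delta^2}{A^2}\Big).$$

**Theorem 3.1** *The following hold for every bounded kernel.*

1. *For $L_\epsilon$ with ε ≥ 0 and ε + γ ≤ 1, which includes L₁ as the case ε = 0,*
$$\tfrac12\,\mathcal N(\gamma^2/A^2)-1\ \le\ V_\gamma(L_\epsilon,\mathcal H_A)\ \le\ 9\,\mathcal N(\gamma^2/A^2).$$
*The upper bound holds for all ε ≥ 0 and γ > 0.*

2. *For every ℓ as above, and in particular for every $L_p$,*
$$\tfrac12\Delta-\tfrac32\ \le\ V_\gamma(L,\mathcal H_A)\ \le\ 9\Delta .$$

3. *For every such ℓ, with a free bias,*
$$\tfrac12\Delta^b-1\ \le\ V_\gamma(L,\mathcal H_A^b)\ \le\ 9\Delta^b+7 .$$

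The proof uses three lemmas. The first removes the loss function, by the counting argument of Haussler and Long [8].

**Lemma 3.1** *Suppose that N ≥ 1 points are shattered as in Definition 2.1 by a space $\mathcal F$. Then, for some admissible (r,δ), at least 2N/9 of the $x_i$ are δ-shattered by $\mathcal F$ at thresholds $\theta_i\in\{y_i-r,y_i+r\}$.*

The second says that a shattered sample has large effective dimension. It starts from a convexity argument also used in [16, 19].

**Lemma 3.2** *Suppose that $x_1,\dots,x_n$ are δ-shattered at θ by $\mathcal H_A$, with n ≥ 1. Then $\mathcal E\supset[-\delta,\delta]^n$. Moreover, there is $f_0$ with $f_0(x_i)=\theta_i$ and $\|f_0\|_K<A$ such that, for $t=\delta^2/(A^2-\|f_0\|_K^2)$ and every τ > 0,*

$$n\le(1+\tau)\sum_j\frac{\lambda_j}{\lambda_j+\tau t}.$$

*If the points are instead δ-shattered by $\mathcal H_A^b$, then $n\le2\mathcal N(\delta^2/A^2)+3/2$.*

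The third is a form of restricted invertibility that is implicit in the proofs of [14] and [17, section 5].

**Lemma 3.3** *Let $v_1,\dots,v_N$ be vectors in a Hilbert space, and let $\lambda_j$ be the eigenvalues of their Gram matrix divided by N. Put $\nu(t)=\sum_j\lambda_j/(\lambda_j+t)$. For each integer 1 ≤ k < ν(t), some k of the vectors have a Gram matrix whose least eigenvalue is at least t(ν(t) − k).*

Lemma 3.3 produces shattered sets as follows. Let t = δ²/a² with a > 0, and suppose that

$$1\le k<\frac{\tau}{1+\tau}\,\nu(\tau t).\tag{3}$$

The lemma, applied at τt, gives k vectors with least Gram eigenvalue at least τt(ν(τt) − k) ≥ kt. So for every choice of signs there is a g in their span with

$$\langle g,v_i\rangle=\delta\sigma_i\ \text{ for the chosen } i,\qquad \|g\|^2\le\frac{k\delta^2}{kt}=a^2.\tag{4}$$

**Proof of part 1.**
Apply (3) and (4) with $v_i=\Phi(x_i)$, a = A and δ = γ. Together with Lemma 3.2 and the monotonicity of $\mathcal N$, this gives for every τ > 0

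$$\frac{\tau}{1+\tau}\,\mathcal N\Big(\frac{\tau\gamma^2}{A^2}\Big)-1\ \le\ \mathrm{fat}_\gamma\ \le\ (1+\tau)\,\mathcal N\Big(\frac{\tau\gamma^2}{A^2}\Big).\tag{5}$$

Next we show that

$$\mathrm{fat}_\gamma\ \le\ V_\gamma(L_\epsilon,\mathcal H_A)\ \le\ \tfrac92\,\mathrm{fat}_\gamma.\tag{6}$$

Since ℓ is 1-Lipschitz, every admissible pair has δ ≥ γ. Lemma 3.1 therefore gives the right inequality, for all ε and γ.

For the left inequality, Lemma 3.2 shows that on a γ-shattered sample the values $\gamma\sigma_i$ can be attained exactly. Take all labels equal to −(ε + γ), which lies in Y. The losses are then $\gamma+\gamma\sigma_i$, so the points are shattered at level s = γ. Setting τ = 1 in (5) completes the proof. □

**Proof of part 2.**
Suppose that N ≥ 1 points are shattered. Apply Lemma 3.1, and then Lemma 3.2 to the resulting n ≥ 2N/9 points. These satisfy $|f_0(x_i)-y_i|=r$, so they lie in $X(f_0,r)$. With τ = 1 we get n ≤ 2Δ, and hence N ≤ 9Δ.

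Conversely, fix an admissible pair, a function with $\|f_0\|_K<A$, and a sample in $X(f_0,r)$. Put $a^2=A^2-\|f_0\|_K^2$ and t = δ²/a². Let $v_i$ be the projection of $\Phi(x_i)$ on the orthogonal complement of $f_0$. The Gram matrix of the $v_i$ is G minus a positive semidefinite matrix of rank at most one. By interlacing, the function ν of these vectors satisfies

$$\nu(t)\ge\sum_j\frac{\lambda_j}{\lambda_j+t}-1,$$

where the $\lambda_j$ belong to the original sample.

Let 1 ≤ k < ν(t)/2, and select k points as in (4). Choose labels in Y with $f_0(x_i)-y_i=\eta_ir$, where $\eta_i=\pm1$. For every σ, (4) gives a function g orthogonal to $f_0$ with $\|g\|_K\le a$ and $g(x_i)=\delta\eta_i\sigma_i$. Then $f_0+g\in\mathcal H_A$, and its error at the i-th selected point has size $r+\delta\sigma_i$. The k points are thus shattered at level $s=\frac12(\ell(r+\delta)+\ell(r-\delta))$. Taking suprema gives $V_\gamma\ge(\Delta-1)/2-1$. □

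**Proof of part 3.**
Lemma 3.1 and the last statement of Lemma 3.2 give $V_\gamma\le\frac92(2\Delta^b+\frac32)\le9\Delta^b+7$.

For the lower bound, fix an admissible pair and use (4) with $v_i=\Phi(x_i)$, a = A and τ = 1. With labels 0 and bias r, the errors have size $r+\delta\sigma_i$, and we conclude as in part 2. □

Letting τ tend to 0 and to ∞ in (5) and using (6), we get $V_\gamma(L_\epsilon,\mathcal H_A)\le\frac92\min(D,R^2A^2/\gamma^2)$. This implies the bound 5 min(D+2, (R²+1)(A²+1)/γ²) of [7].

For $L_p$ with p ≥ 1 and γ ≤ 1, part 2 has the simpler consequence

$$\tfrac12\mathcal N\Big(\frac{\gamma^2}{A^2}\Big)-\tfrac32\le V_\gamma(L_p,\mathcal H_A)\le9\,\mathcal N\Big(\frac{\gamma^2}{\kappa^2A^2}\Big),\qquad \kappa=p(1+AR)^{p-1}.$$

For the left side take $f_0=0$ and (r,δ) = (1,γ). For the right side replace ℓ by the κ-Lipschitz function $\min(z,1+AR)^p$, which changes no loss attained in $\mathcal H_A$.

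To apply the theorem to particular kernels we need their effective dimension. The order in the first part of the next lemma is known [10], but we also need the constant.

**Lemma 3.4**

1. *For a Gaussian kernel on a bounded set $X\subset\mathbb R^d$ with nonempty interior, as t → 0,*
$$\mathcal N(t)\sim\frac1{d!}\Big(\frac{\ln(1/t)}{\ln\ln(1/t)}\Big)^d.$$

2. *Let $K(x,x')=\sum_{k\in\mathbb Z^d}c_k\,\mathrm e^{2\pi \mathrm i k\cdot(x-x')}$ on $[0,1]^d$, with $c_k=c_{-k}\ge0$ summable. Then*
$$\sum_k\frac{c_k}{c_k+t}\le\mathcal N(t)\le\sum_k\min(1,c_k/t).$$

For the Gaussian kernel, insert part 1 in (5), with τ arbitrarily large on the left and arbitrarily small on the right. As A/γ → ∞ we obtain

$$\mathrm{fat}_\gamma\sim\frac{2^d}{d!}\Big(\frac{\ln(A/\gamma)}{\ln\ln(A/\gamma)}\Big)^d .$$

By (6), when ε + γ ≤ 1 the V_γ dimension of $L_\epsilon$ is within a factor 9/2 of $\mathrm{fat}_\gamma$.

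For a periodic kernel, the same dimension has the order of $\sum_k\min(1,A^2c_k/\gamma^2)$, up to an additive constant. For example, take the tensor product Sobolev kernel $c_k=\prod_i(1+k_i^2)^{-\alpha}$ with α > 1/2. The usual count of lattice points in a hyperbolic cross gives the order $(A/\gamma)^{1/\alpha}\ln^{d-1}(A/\gamma)$.

## 4 Refined computations for general losses and for the bias

If the loss is allowed to oscillate, one direction in feature space can encode several binary choices, and the effective dimension no longer suffices.

For an integer m ≥ 1, let $\mathcal L_m$ consist of the losses such that each function L(y,·) is 1-Lipschitz and is monotone on each of at most m intervals covering ℝ. For m = ∞ we require only the Lipschitz condition. Define

$$u_j=\frac{A^2\lambda_j}{\gamma^2},\qquad \Lambda_m=\sup_{\text{samples in }X}\ \sum_j\ln\big(1+\min(m,u_j)\big).$$

For fixed m this has the order of $\mathcal N(\gamma^2/A^2)$. For m = ∞ it is the supremum of $\ln\det(I+A^2G/(N\gamma^2))$.

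**Theorem 4.1** *For every bounded kernel and every m ∈ {1, 2, …, ∞},*

$$\frac{\Lambda_m}{2800}-1\ \le\ \sup_{L\in\mathcal L_m}V_\gamma(L,\mathcal H_A)\ \le\ 53\,\Lambda_m .$$

We use two standard facts. Sauer's lemma says that a set of binary words of length M and VC dimension at most k has at most $\sum_{j\le k}\binom Mj$ elements. Next, let h be the binary entropy in natural units. Suppose that σ is a uniform binary word of length N, and that each coordinate of $\hat\sigma$ differs from that of σ with probability at most q ≤ 1/2. Fano's inequality then bounds the mutual information:

$$I(\sigma;\hat\sigma)\ge N(\ln2-h(q)).\tag{7}$$

**Proof of the upper bound.**
Suppose that N points are shattered. Let σ be uniform and put $U=(f_\sigma(x_i))_{i\le N}$. We show that σ can be approximately decoded from a noisy copy of U, and then bound the information available to the decoder.

For each i, sort the finitely many possible values of $U_i$. Each value determines $\sigma_i$, and values with different $\sigma_i$ are at least 2γ apart. Along the sorted list $\sigma_i$ changes at most m times. Place a threshold at the midpoint of each change, and give each resulting interval the sign of the values it contains. This decoder returns $\sigma_i$ from any number at distance less than γ from $U_i$.

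Let g be an independent standard Gaussian vector, and let $\hat\sigma$ be the word decoded from U + γg/2. Each coordinate is wrong with probability at most $P(|g_1|\ge2)<0.05$. By (7),

$$I(\sigma;\hat\sigma)\ge0.49\,N.\tag{8}$$

By (1) we can write $U=\sum_j\sqrt{N\lambda_j}\,w_j(\sigma)q_j$, where the $q_j$ are orthonormal eigenvectors of G and $\sum_j w_j^2\le A^2$. Put $a_j=\mathbb Ew_j^2/A^2$, so that $\sum_j a_j\le1$. Let k be the number of j with $u_j>m$. Let U′ be the sum of the first k terms of U, and put W = U − U′ + γg/2.

The Gaussian distribution maximizes entropy for a given variance, and $1+4Nua\le(1+32u)(1+Na/8)$. Therefore

$$I(\sigma;W)\le\frac12\sum_{j>k}\ln(1+4Nu_ja_j)\le16\sum_{j>k}\ln(1+u_j)+\frac N{16}.\tag{9}$$

For finite m and fixed W, the word $\hat\sigma$ is determined by comparing the coordinates of U′ + W with at most mN thresholds. The vector U′ lies in a fixed k-dimensional space, so these comparisons have VC dimension at most k. The number of possible words is at most

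$$\sum_{j\le k}\binom{mN}{j}\le(8m)^k\Big(1+\frac1{8m}\Big)^{mN}\le(1+m)^{3k}\,\mathrm e^{N/8}.$$

Thus $H(\hat\sigma\mid W)\le3k\ln(1+m)+N/8$. If m = ∞, then k = 0 and this conditional entropy is zero.

Finally, $I(\sigma;\hat\sigma)\le I(\sigma;W)+H(\hat\sigma\mid W)$. With (8) and (9) this gives $0.49N\le16\Lambda_m+3N/16$, so $N\le53\Lambda_m$. □

**Proof of the lower bound.**
First let m < 50. Take L(y,z) to be z + γ clipped to [0, 2γ]. By Lemma 3.2 and (5), its V_γ dimension is at least $\mathrm{fat}_\gamma\ge\frac12\mathcal N(\gamma^2/A^2)-1$. Since ln(1 + min(m,u)) ≤ 4u/(1+u) for m ≤ 49, this is at least $\Lambda_m/8-1$.

Now let m ≥ 50. Fix a sample, and put

$$\bar u_j=\min(m,u_j),\qquad \Lambda=\sum_j\ln(1+\bar u_j),\qquad Q=\sum_j\bar u_j .$$

We may assume that Λ > 2800. We select points with a large Gram determinant and store several binary digits in the value of f at each.

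*Selecting the points.* On the span of the $\Phi(x_i)$, let T multiply the j-th eigenvector of $\frac1N\sum_i\Phi(x_i)\Phi(x_i)^T$ by $\sqrt{\bar u_j/u_j}$. Put $v_i=(A/\gamma)T\Phi(x_i)$. The second moment matrix of the $v_i$ has eigenvalues $\bar u_j$. If ‖w‖ ≤ 1, then f = ATw lies in $\mathcal H_A$ and $f(x_i)=\gamma\langle w,v_i\rangle$.

Let $e_n$ be the n-th elementary symmetric polynomial of the $\bar u_j$, and choose n ≥ 0 to maximize $100^{-n}e_n$. Then

$$\exp(\Lambda/200)\le\prod_j\Big(1+\frac{\bar u_j}{200}\Big)=\sum_k2^{-k}100^{-k}e_k\le2\cdot100^{-n}e_n.\tag{10}$$

In particular n ≥ 1. For finite m we have $(n+1)e_{n+1}\ge(Q-nm)e_n$, while maximality gives $e_{n+1}\le100e_n$. Hence

$$Q/n\le m+200.\tag{11}$$

Put $\omega_i=\max(1,\|v_i\|/\sqrt Q)$ and $\tilde v_i=v_i/\omega_i$, so that $\|\tilde v_i\|^2\le Q$. The average c of the $\omega_i^2$ is at most 2. Draw n indices independently, with probabilities proportional to $\omega_i^2$. The second moment matrix of a drawn vector $\tilde v_i$ has eigenvalues $\bar u_j/c$. By the Cauchy–Binet formula, the expected Gram determinant of the n vectors is $n!\,c^{-n}e_n$.

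After renumbering, we therefore have vectors $\tilde v_1,\dots,\tilde v_n$ with Gram determinant at least $(n/2\mathrm e)^ne_n$. Let $o_1,\dots,o_n$ be their Gram–Schmidt orthonormal basis. Put $g_i=\langle\tilde v_i,o_i\rangle>0$, so that the determinant is $\prod_i g_i^2$. Define

$$\beta_i=\max\big(0,\lfloor\log_2(g_i/\sqrt n)\rfloor-1\big),\qquad B=\sum_i\beta_i .$$

Since 32e < 100, (10) gives

$$B\ge\frac12\log_2\frac{\prod_i g_i^2}{(16n)^n}\ge\frac12\log_2(100^{-n}e_n)\ge\frac{\Lambda}{280}-\frac12.\tag{12}$$

*Storing B digits.* Choose independent uniform residues $a_i$ modulo $2^{\beta_i}$. Their binary digits form a uniform word of length B. We construct $w=\sum_i\xi_io_i$ one coordinate at a time, by a randomized form of Babai's nearest plane method [3].

The number $z_i=\frac12\langle w,\tilde v_i\rangle$ depends only on $\xi_1,\dots,\xi_i$. If $\beta_i=0$, set $\xi_i=0$. Otherwise require that $z_i\in a_i+2^{\beta_i}\mathbb Z$. This confines $\xi_i$ to an arithmetic progression with step $2^{\beta_i+1}/g_i\le n^{-1/2}$. Choose at random between two consecutive terms that enclose zero, so that the conditional mean of $\xi_i$ is zero.

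We always have $|\xi_i|\le n^{-1/2}$, so ‖w‖ ≤ 1. The $\xi_i$ are martingale differences, so $\mathbb E(2z_i)^2\le\|\tilde v_i\|^2/n\le Q/n$. For finite m ≥ 50, (11) gives

$$P(|z_i|>m/2)\le\frac{m+200}{m^2}\le\frac1{10}.\tag{13}$$

For m = ∞ this probability is zero.

*Reading the digits.* Choose distinct labels $y_{il}\in Y$ for $0\le l<\beta_i$. For every integer q with |q| ≤ m/2, let $L(y_{il},2\gamma\omega_iq)$ be 2γ times the l-th binary digit of q modulo $2^{\beta_i}$. Interpolate linearly between these arguments, and extend by constants beyond them. Put L = 0 for all other labels. Since $\omega_i\ge1$, we have $L\in\mathcal L_m$.

For f = ATw we have $f(x_i)=2\gamma\omega_iz_i$. Its losses at the B points $(x_i,y_{il})$ are always 0 or 2γ, so they form a binary word. By (13), each digit of this word equals the stored digit with probability at least 9/10. By (7), the number of words that occur is at least

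$$\exp\big(B(\ln2-h(0.1))\big)>\exp\big(Bh(0.1)\big)\ge\sum_{j\le B/10}\binom Bj .$$

By Sauer's lemma, more than B/10 of the points are shattered at level s = γ. Inequality (12) and a supremum over samples complete the proof. □

For the Gaussian kernel on a cube, the log-determinant estimates of [10] show that $\Lambda_\infty$ has order $\ln^{d+1}(A/\gamma)/(\ln\ln(A/\gamma))^d$. General Lipschitz losses therefore cost a factor of order exactly ln(A/γ) more than L₁.

We now return to the bias and determine its leading constant in the worst case. For classification with a margin, the corresponding question was settled by Hush and Scovel [9].

**Theorem 4.2** *Let ρ = R²A²/γ². For every kernel with K(x,x) ≤ R² and every ε ≥ 0,*

$$V_\gamma(L_\epsilon,\mathcal H^b_A)\le\Big(\sqrt\rho+1+\sqrt{2\ln\big(2(9\rho+7)(\sqrt\rho+2)\big)}\Big)^2 .$$

*The right side is (1 + o(1))ρ as ρ → ∞, and the leading constant 1 is optimal.*

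**Proof.** Suppose that N ≥ 1 points are shattered at level s, and put r = s + ε. Theorem 3.1 gives N ≤ 9ρ + 7. Let $\varphi_i(z)$ be $(|z-y_i|-r)/\gamma$ clipped to [−1,1]. For every σ there are $f\in\mathcal H_A$ and b with $\varphi_i(f(x_i)+b)=\sigma_i$ for all i.

Let Ω be the union of the closed intervals of radius AR + γ around the 2N numbers $y_i\pm r$. Each function $b\mapsto\varphi_i(f(x_i)+b)$ is constant on the closure of each component of ℝ∖Ω. We may therefore take b ∈ Ω. Cover Ω by $J\le2N(\sqrt\rho+2)$ intervals I of length 2γ, and put

$$F_I(\sigma)=\sup_{f\in\mathcal H_A,\ b\in I}\ \sum_i\sigma_i\varphi_i(f(x_i)+b).$$

Then $\max_IF_I(\sigma)=N$ for every σ.

Let σ be uniform. The contraction principle [11] states that $\mathbb E\sup_z\sum_i\sigma_i\varphi_i(z_i)\le c\,\mathbb E\sup_z\sum_i\sigma_iz_i$ when the $\varphi_i$ are c-Lipschitz and z ranges over a bounded set. It gives

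$$\mathbb EF_I\le\frac{AR\sqrt N+\gamma\sqrt N}{\gamma}=(\sqrt\rho+1)\sqrt N.$$

Changing one sign changes $F_I$ by at most 2. The bounded differences inequality gives $\mathbb E\exp(a(F_I-\mathbb EF_I))\le\exp(a^2N/2)$ for all real a. Hence

$$N=\mathbb E\max_IF_I\le(\sqrt\rho+1)\sqrt N+\sqrt{2N\ln J},$$

which proves the bound.

For optimality, take ⌊ρ⌋ points with orthogonal features of norm R. All the values $\gamma\sigma_i$ are attained in $\mathcal H_A$, so the points are shattered with labels 0 and bias ε + γ. □

## 5 Conclusion

For the usual regression losses, the V_γ dimension of an RKHS ball is an effective dimension, up to absolute constants and for every bounded kernel. In particular, ε has no effect on its order as long as ε + γ ≤ 1. For oscillating losses, each large eigenvalue contributes logarithmically until the number of monotone pieces limits its contribution.

The constants in Theorems 3.1 and 4.1 are not claimed to be optimal, and neither is the lower order term in Theorem 4.2. The lower bound in Theorem 4.1 concerns the worst loss in $\mathcal L_m$. A formula for each individual oscillating loss, with absolute constants, remains to be found.

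## Appendix

### Proof of Lemma 3.1

Define r and δ by

$$r-\delta=\max\{z:\ell(z)\le s-\gamma\},\qquad r+\delta=\min\{z:\ell(z)\ge s+\gamma\}.$$

Both sets are nonempty because the points are shattered. Continuity and monotonicity show that the extrema exist and that (r,δ) is admissible.

Each residual $f_\sigma(x_i)-y_i$ lies in one of the intervals (−∞, −r−δ], [−r+δ, r−δ] and [r+δ, ∞). Code these by 0, 1 and 2. The resulting word determines σ, so we obtain a set $T\subset\{0,1,2\}^N$ of $2^N$ words.

Let S ⊂ {1,…,N} and $c\in\{\frac12,\frac32\}^S$. Say that T *splits* (S,c) if every sign pattern of $(w_i-c_i)_{i\in S}$ occurs for some w ∈ T. We claim that every nonempty T splits at least |T| pairs, and argue by induction on |T|.

A single word splits the empty pair. If |T| > 1, some coordinate i and threshold $c_0\in\{\frac12,\frac32\}$ divide T into two nonempty parts. A pair split by either part is split by T. If (S,c) is split by both parts, then i ∉ S, since otherwise we would have both $c_i<c_0$ and $c_i>c_0$. Adjoining $(i,c_0)$ to this pair gives a pair that is split by T and by neither part. So T splits at least as many pairs as the sum of the counts for its two parts, which proves the claim.

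Let n be the largest size of S in a split pair. Then

$$2^N\le\sum_{j\le n}\binom Nj2^j\le7^n(1+2/7)^N .$$

It follows that N ≤ n ln 7/ln(14/9) ≤ 9n/2. The points indexed by S are δ-shattered, with $\theta_i=y_i-r$ when $c_i=\frac12$ and $\theta_i=y_i+r$ when $c_i=\frac32$. □

### Proof of Lemma 3.2

For any $a\in\mathbb R^n$, the function realizing the signs of a has a vector of values z with $\langle a,z\rangle\ge\langle a,\theta\rangle+\delta\|a\|_1$. Comparing support functions, the closed convex set $\mathcal E$ contains $\theta+[-\delta,\delta]^n$. By symmetry and convexity it also contains $[-\delta,\delta]^n$. In particular, G is invertible.

Averaging $(\theta+\delta\sigma)^TG^{-1}(\theta+\delta\sigma)\le A^2$ over σ gives

$$\theta^TG^{-1}\theta+\delta^2\operatorname{tr}G^{-1}\le A^2 .$$

Let $f_0$ be the function of least norm with values θ. The first term is $\|f_0\|_K^2$. Hence $\|f_0\|_K<A$ and $\frac1n\sum_jt/\lambda_j\le1$. Jensen's inequality for the convex decreasing function z ↦ 1/(1+τz) gives

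$$\frac1n\sum_j\frac{\lambda_j}{\lambda_j+\tau t}\ge\frac1{1+\tau}.$$

With a bias we may assume n ≥ 2. The same argument shows that $\mathcal E+\mathbb R\mathbf 1$ contains $\theta+[-\delta,\delta]^n$. Let P be an (n−1)×n matrix whose rows form an orthonormal basis of $\mathbf 1^\perp$. Then $P\mathcal E$ is the ellipsoid (1) of the matrix $PGP^T$, and it contains the image of the cube. So $PGP^T$ is invertible, and averaging gives $\delta^2\operatorname{tr}(PGP^T)^{-1}\le A^2$.

The j-th eigenvalue of $PGP^T$ is at most $n\lambda_j$. With t = δ²/A² we therefore have $\sum_{j<n}t/\lambda_j\le n$. By the Cauchy–Schwarz inequality,

$$\mathcal N(t)\ge\sum_{j<n}\frac1{1+t/\lambda_j}\ge\frac{(n-1)^2}{2n-1}\ge\frac{2n-3}4 .$$

This is the last statement of the lemma. □

### Proof of Lemma 3.3

We follow the barrier argument of [14]. Work in the span of the $v_i$, whose dimension M exceeds k. Draw $r_1,\dots,r_k$ independently and uniformly from the $v_i$. By the Cauchy–Binet formula, the expected Gram determinant of j draws is $j!\,e_j(\lambda)$, where $e_j$ is the elementary symmetric polynomial. The polynomial in Theorem 2.1 is therefore $x^{M-k}q(x)$, where

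$$q(x)=\sum_{j=0}^k(-1)^j\binom kj j!\,e_j(\lambda)\,x^{k-j}=\prod_i\Big(1-\lambda_i\frac d{dx}\Big)x^k .$$

It suffices to show that all roots of q exceed t(ν(t) − k). Since this number is positive, Theorem 2.1 then gives k linearly independent draws with the required Gram matrix.

For a polynomial p with real roots $z_i$, put $\psi_p(x)=\sum_i1/(z_i-x)$. Call b a *barrier* for p if b lies below all the roots and $\psi_p(b)\le1/t$. We claim that if b is a barrier for p and λ > 0, then b′ = b + η is a barrier for p − λp′, where η = λt/(λ+t).

The polynomial p − λp′ has real roots, by Rolle's theorem applied to $\mathrm e^{-x/\lambda}p(x)$. It equals $p\,(1+\lambda\psi_p)$, so it has no root below $\min_i z_i$. Also $z_i-b\ge t>\eta$, so b′ lies below all its roots.

Put $a=\psi_p(b')-\psi_p(b)=\eta\sum_i\frac1{(z_i-b)(z_i-b')}$. Since $\eta\psi_p(b)\le1$, the Cauchy–Schwarz inequality gives

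$$a^2\le\eta\sum_i\frac1{(z_i-b)(z_i-b')^2}=\psi_p'(b')-\frac a\eta .$$

Moreover $1/\lambda+\psi_p(b')\le1/\lambda+1/t+a=1/\eta+a$. Consequently

$$\psi_{p-\lambda p'}(b')=\psi_p(b')-\frac{\psi_p'(b')}{1/\lambda+\psi_p(b')}\le\psi_p(b')-a\le\frac1t ,$$

which proves the claim.

The number −kt is a barrier for $x^k$. Applying the claim once for each positive $\lambda_i$ shows that −kt + tν(t) is a barrier for q. □

### Proof of Lemma 3.4

*Part 1.* After a dilation and a translation, we may assume that $K(x,x')=\exp(-\|x-x'\|^2/2)$ and that X contains the simplex $\{x\ge0,\ \sum_i x_i\le a\}$ for some a > 0. Below, C denotes constants that depend only on X and d. Put T = ln(1/t), and fix η ∈ (0,1). We have

$$K(x,x')=\sum_{\alpha\in\mathbb N^d}\phi_\alpha(x)\phi_\alpha(x'),\qquad\phi_\alpha(x)=\mathrm e^{-\|x\|^2/2}\,\frac{x^\alpha}{\sqrt{\alpha!}} .$$

The terms with |α| > n contribute at most $C^{n+1}/(n+1)!$ to the diagonal. By (2),

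$$\mathcal N(t)\le\binom{n+d}d+\frac{C^{n+1}}{(n+1)!\,t}.$$

For n = ⌈(1+η)T/ln T⌉ the last term tends to zero.

For the lower bound take the $N=\binom{n+d}d$ points ak/n, with $k\in\mathbb N^d$ and |k| ≤ n. Put $k_0=n-|k|$, $\pi_i=x_i/a$ for i ≥ 1, and $\pi_0=1-\sum_{i\ge1}\pi_i$. The polynomial

$$P_k(x)=\prod_{i=0}^d\frac1{k_i!}\prod_{j=0}^{k_i-1}(n\pi_i-j)$$

has degree at most n. It equals 1 at ak/n and 0 at the other points. The absolute values of its coefficients sum to at most $(Cn)^n/\prod_i k_i!$. Since $n!/\prod_i k_i!\le(d+1)^n$, this is at most $C^n$ for a larger C.

Expanding in the $\phi_\alpha$ and using α! ≤ n!, the function $\mathrm e^{(\|ak/n\|^2-\|x\|^2)/2}P_k(x)$ has squared RKHS norm at most $C^nn!$. Hence G is invertible, and

$$\sum_j\frac1{\lambda_j}=N\operatorname{tr}G^{-1}\le N^2C^nn!.$$

For n = ⌊(1−η)T/ln T⌋ this gives $\max_jt/\lambda_j\to0$, so $\mathcal N(t)\ge(1-o(1))\binom{n+d}d$. Letting η → 0 proves part 1.

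*Part 2.* For the upper bound, apply (2) with the terms $c_k>t$ as the part of finite rank. For the lower bound, use the regular grid of $M^d$ points. The eigenvalues of G/N are the sums of the $c_k$ over the residue classes modulo M. Any finite set of frequencies falls into distinct classes when M is large, and the lower bound follows. □
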